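# Stability of all chains over a finite set of linear agents is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper considers multi-agent systems with a path-graph topology, assembled in any order and length from a finite catalogue of SISO linear agents. It is shown that no algorithm decides whether all such chains are stable. This holds even when one new agent type is added to a fixed catalogue whose chains are all stable. Every open loop can be strictly proper, minimum phase and stable apart from two integrators, with a stable wave transfer function. The construction uses agents of high but bounded order whose left and right loops differ. String stability is also shown to be undecidable, for agents with one integrator, when one loop may have zeros on the imaginary axis. Consequently, every sound and mechanically checkable criterion for the stability of all chains is conservative.

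## 1. Introduction

Vehicle platoons and modular flexible structures are often modelled as chains in which each agent reacts to its two neighbours. The designer seldom knows how many agents there will be or in which order they will come. What can be fixed is a catalogue of agent types. One then wants every chain built from the catalogue to be stable.

For identical agents with symmetric coupling, this is a Nyquist test. For non-identical agents, Martinec, Herman and Šebek [1] showed that a change of dynamics acts as a boundary which partly reflects travelling waves. They obtained stability by placing a model-based absorber at every boundary. They also remarked that, without absorbers, the wave description makes it very hard to test stability or to find the $\mathcal H_\infty$ norm.

Other approaches give sufficient conditions that do not depend on the size of the network [2, 3, 4], or treat particular low-order agents [5, 6]. It is natural to ask whether some refinement of these tools gives an exact test. We show that none does.

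Several undecidability results are close to this question. Boundedness of all products of a set of matrices is undecidable in large dimension [7], as is the spectral gap of quantum spin chains with large local dimension [8]. A chain of SISO agents has only $2\times2$ transfer matrices. Quartz, Shevchenko, De Sterck and Liu [9] recently proved that mortality is undecidable for $2\times2$ integer matrices. The counterpart of mortality in a chain is a singularity at one prescribed frequency. Stability requires that no chain be singular anywhere in a half-plane, and a product that narrowly misses at one frequency may hit at a neighbouring one. Excluding this is the main difficulty below, and we do not use [9].

Two ideas are borrowed. Chains have been described by iterated Möbius maps before, for example in [10]. Diophantine polynomials are evaluated by products of commuting matrices in [11].

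The paper contributes:

i) undecidability of the stability of all chains, for catalogues obtained by filtering the two loops of any admissible nominal agent (Theorem 1);

ii) undecidability of string stability, under a further assumption on the nominal agent and with one notch in the catalogue (Theorem 2);

iii) incompleteness of every sound system of stability certificates (Corollary 1).

## 2. System model

CRHP stands for the closed right half-plane, $\jmath$ is the imaginary unit, and $\mathbb N$ includes $0$. The model is that of [1] without absorbers,
$$X_i=M_i^{\rm L}(X_{i-1}-X_i)+M_i^{\rm R}(X_{i+1}-X_i),\qquad i=1,\dots,N. \tag{1}$$
The leader is $X_0=X_{\rm ref}$, and the free end is expressed by $X_{N+1}=X_N$.

**Definition 1.** A *type* is a pair $(M^{\rm L},M^{\rm R})$ of strictly proper functions in $\mathbb Q(s)$. A *catalogue* is a finite set of types. It is *scale-free stable* if (1) is asymptotically stable for every $N$ and every assignment of its types to the agents.

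### 2.1. Local transfer functions

Put
$$T^{\rm L}=\frac{M^{\rm L}}{1+M^{\rm L}+M^{\rm R}},\quad T^{\rm R}=\frac{M^{\rm R}}{1+M^{\rm L}+M^{\rm R}},\quad\text{so that}\quad M^{\rm L,R}=\frac{T^{\rm L,R}}{1-T^{\rm L}-T^{\rm R}}. \tag{2}$$
Then (1) reads $X_i-T_i^{\rm L}X_{i-1}-T_i^{\rm R}X_{i+1}=0$. Let $D(s)$ be the determinant of this system in $X_1,\dots,X_N$.

Agents are realized minimally, and $T^{\rm L},T^{\rm R}$ will always be stable. The closed-loop characteristic polynomial is then $D$ times a Hurwitz polynomial. Hence the chain is stable if and only if $D$ has no CRHP zero.

Elimination from the free end gives the ratios $G_i=X_i/X_{i-1}$ and the determinant,
$$G_{N+1}=1,\qquad G_i=\frac{T_i^{\rm L}}{1-T_i^{\rm R}G_{i+1}},\qquad D=\prod_{i=1}^N\bigl(1-T_i^{\rm R}G_{i+1}\bigr). \tag{3}$$
We call the factors of $D$ the *pivots*.

### 2.2. Admissible loops

**Definition 2.** A strictly proper $M\in\mathbb Q(s)$ is *admissible* if, in the CRHP, it has no zeros, has no poles except possibly at the origin, and takes no value in $(-\infty,-1/4]$.

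An admissible loop satisfies the hypotheses of [1, Lemma 2], so its wave transfer function is stable. An example with two integrators is the loop $(4s+4)/(s^2(s+4))$ used in [1].

## 3. Undecidability of scale-free stability

**Theorem 1.** *Let $M_0$ be admissible and let $S\subset\mathbb N$ be recursively enumerable. There are a catalogue $\mathcal C$ and a computable sequence of types $E_m$, $m\in\mathbb N$, of bounded degree such that:*

*i) all their loops are admissible and have as many integrators as $M_0$;*

*ii) $\mathcal C$ is scale-free stable, and so is each $\{E_m\}$;*

*iii) if $m\notin S$, then $\mathcal C\cup\{E_m\}$ is scale-free stable;*

*iv) if $m\in S$, then some chain over $\mathcal C\cup\{E_m\}$ has a pole in the open right half-plane.*

Write $T_0=M_0/(1+2M_0)$. This function is stable and has no CRHP zeros.

**Theorem 2.** *Suppose in addition that $|T_0(s)|<1/2$ for all $s\ne0$ in the CRHP. If one left loop in $\mathcal C$ is allowed to have zeros on the imaginary axis, then iii) and iv) can be strengthened as follows.*

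- *If $m\notin S$, every chain is stable and satisfies $\|X_i/X_{i-1}\|_\infty\le1$ for all $i$.*
- *If $m\in S$, then $X_1/X_{\rm ref}$ is unstable for some chain.*

The assumption holds for $M_0=1/s$ and $M_0=1/(s(s+2))$, but it excludes two integrators. Theorem 2 makes every property between its two alternatives undecidable. This includes $L_2$ string stability [1, Def. 3] over all chains, and any prescribed bound of at least $1$ on the norms $\|X_i/X_{\rm ref}\|_\infty$.

**Corollary 1.** *Let $S$ in Theorem 1 be non-recursive. No algorithm decides from $E_m$ whether $\mathcal C\cup\{E_m\}$ is scale-free stable. For $m\in S$, the length of the shortest unstable chain has no computable bound. Any sound system of finite, algorithmically checkable certificates fails to certify infinitely many scale-free stable catalogues $\mathcal C\cup\{E_m\}$.*

*Proof.* The first claim is immediate. A computable bound would decide $S$ by finitely many Routh–Hurwitz tests. A certificate system that missed only finitely many catalogues would make the complement of $S$ recursively enumerable. ∎

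The construction works near one frequency. The ratio $G_i$ is expanded in powers of the detuning, and its Taylor coefficients serve as registers. Blocks of agents multiply this expansion, which evaluates a polynomial in the block lengths. A test agent lets a very small amount of negative damping through only if all registers are zero. A resonator turns this negative damping into an unstable pole.

## 4. Mathematical description of the computation

By Matiyasevich's theorem [12], there is an integer polynomial $p_0$ such that $m\in S$ exactly when $p_0(m,n')=0$ for some tuple $n'$ of natural numbers. Following Putnam [13], set $p=(n_1+1)(1-p_0(n_1,n')^2)-1$. Then
$$S=\{m\in\mathbb N:\ p(n)=m\text{ for some }n\in\mathbb N^k\}.$$
Let $h\ge1$ bound the degree of $p$, and put
$$d_l=(h+1)^{k+1}+(h+1)^l\quad(1\le l\le k),\qquad K=2hd_k+1.$$
Let $q$ be a large integer and $Q=q^2$. For a small parameter $t$, which will be the detuning, put
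$$\varepsilon=t^{30},\qquad b=\varepsilon^{4K-1},\qquad x_{\rm f}=q-\jmath b .$$
Unless stated otherwise, constants $C$ do not depend on $m$, on $t$ or on the chain.

### 4.1. Letters

We replace $G_i$ by a state $x_i$, or equivalently $\gamma_i$, defined by
$$\gamma_i=\Gamma(x_i)=\gamma_{\rm f}G_i,\qquad \Gamma(x)=\frac{x-\jmath}{x-\jmath Q},\qquad \gamma_{\rm f}=\Gamma(x_{\rm f}). \tag{4}$$
The free end is the state $x_{\rm f}$. By (3), an agent acts as
$$\gamma\mapsto \frac{A}{1-B\gamma},\qquad A=\gamma_{\rm f}T^{\rm L},\quad B=T^{\rm R}/\gamma_{\rm f}. \tag{5}$$
In the variable $x$, the maps (5) with $AB\neq0$ are exactly the Möbius maps that send $\jmath Q$ to $\jmath$.

**Definition 3.** The *letter* with source $c$, target $c'$ and weight $\kappa\in\{1,2\}$ is the map
$$\Phi(x)=c'+\frac{\lambda(x-c)}{1+\lambda\beta(x-c)}, \tag{6}$$
where, for real $t$,
$$\lambda=\kappa\,\frac{\operatorname{Im}\,(\jmath Q-c)^{-1}}{\operatorname{Im}\,(\jmath-c')^{-1}},\qquad \beta=\frac1{\jmath-c'}-\frac1{\lambda(\jmath Q-c)} .$$

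Sources and targets will be polynomials in $t$ over $\mathbb Q(\jmath)$. Thus $\lambda$ and $\beta$ are rational in $t$, and we continue them to complex $t$. By construction $\Phi(\jmath Q)=\jmath$. For real $c,c'$ we have $\lambda=\kappa Q(1+c'^2)/(Q^2+c^2)$.

For small real $t$, the number $\operatorname{Im}\beta=(1-1/\kappa)\operatorname{Im}\,(\jmath-c')^{-1}$ is zero for weight 1 and negative for weight 2. From (6),
$$\operatorname{Im}\bigl(\Phi(x)-c'\bigr)=|\Phi'(x)|\Bigl(\operatorname{Im}(x-c)+\lambda\,|\operatorname{Im}\beta|\,|x-c|^2\Bigr). \tag{7}$$
One may read $\operatorname{Im}x$ as damping. A letter of weight 2 adds damping that is quadratic in the distance from its source.

The weight 1 letter with $c=c'=\varepsilon^{d}$ has $\lambda=Q^{-1}g(\varepsilon^{2d})$, where $g(X)=(1+X)/(1+X/Q^2)$. Repeating such letters produces the series
$$F_{m,n}=(1+m\varepsilon)\prod_{l=1}^k g(\varepsilon^{2d_l})^{n_l}\ \in\ \mathbb Q[\varepsilon]/(\varepsilon^K).$$
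Note that $Q^KF_{m,n}$ has integer coefficients.

**Lemma 1.** *There is a $\mathbb Q$-linear functional $\ell$ with $\ell(F_{m,n})=p(n)-m$ for all $m$ and $n$.*

*Proof.* The coefficient of $\varepsilon$ in $F_{m,n}$ is $m$.

Let $j\in\mathbb N^k$ with $|j|=\sum j_l\le h$. The number $\sum j_ld_l$ is less than $(h+1)^{k+2}$, so any representation $\sum j'_ld_l$ of it has $|j'|\le h$. Comparing digits in base $h+1$ gives $j'=j$.

The coefficient of $\varepsilon^{2\sum j_ld_l}$ is therefore $\prod_l[X^{j_l}]\,g(X)^{n_l}$. Since $g'(0)\ne0$, the $l$th factor is a polynomial in $n_l$ of degree exactly $j_l$. These products span the polynomials of total degree at most $h$. ∎

Fix a basis of the lattice of elements of $\ker\ell$ with integer coefficients. Let $\mathcal Z$ be the finite set of lattice elements whose coordinates have modulus at most $Q^2+1$. The letters are listed below.

| Letter | Source $c$ | Target $c'$ | Weight |
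|---|---|---|---|
| entry $m$ | $x_{\rm f}-Q^{-m}\bigl(\varepsilon^K(1+m\varepsilon)-\jmath b\bigr)$ | $\varepsilon^{d_1}$ | 1 |
| counter $l\le k$ | $\varepsilon^{d_l}$ | $\varepsilon^{d_l}$ | 1 |
| step $l<k$ | $\varepsilon^{d_l}$ | $\varepsilon^{d_{l+1}}$ | 1 |
| step $k$ | $\varepsilon^{d_k}$ | $1$ | 1 |
| eraser $z\in\mathcal Z$ | $1+\varepsilon^KP(\varepsilon)z(\varepsilon)$ | $1$ | 1 |
| test | $1-\jmath bt^2$ | $2-\jmath b$ | 2 |
| tuner | $3-\jmath b$ | $3-\jmath b$ | 1 |

Here $P$ is the product of the multipliers $\lambda$ of the entry and the $k$ steps, truncated modulo $\varepsilon^K$. It has rational coefficients, does not depend on $m$, and satisfies $P(0)\neq0$.

The letters other than the test and the tuner are called *arithmetic*. They depend on $t$ only through $\varepsilon$. The entry depends on $m$ only through $(Q^{-m},mQ^{-m})\in[0,1]^2$, so estimates obtained by continuity are uniform in $m$.

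### 4.2. Properties of the letters

Words are written in the order of application, that is, from the free end towards the leader. The next lemma is proved in Appendix A.

**Lemma 2.** *If $q$ is large enough, there is $t_0>0$ such that every letter has the following properties for complex $|t|\le t_0$.*

*i) On $|x|\le2q$ we have $|\Phi(x)-c'|\le1/8$, and all derivatives and difference quotients of $\Phi$ have modulus in $[1/(2Q),\,11/Q]$. Also $|\beta|\le3$.*

*ii) On $\Pi=\{\operatorname{Re}\gamma\le1/20\}$, the map (5) has no pole, has Lipschitz constant at most $1/2$, and has bounded derivatives in $A$ and $B$. Its values satisfy $|\gamma|\le1/(2q)$, and hence $|x|\le2q$. This remains true after small changes of $A$ and $B$.*

*iii) The numbers $A/\gamma_{\rm f}$ and $B\gamma_{\rm f}$ are nonzero and have modulus at most $1/200$. Also $|\gamma_{\rm f}|\ge1/(2q)$ and $\gamma_{\rm f}\in\Pi$.*

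Call a word *regular* if it has the form
$$\text{entry},\ (\text{counter }1)^{n_1},\ \text{step }1,\ \dots,\ (\text{counter }k)^{n_k},\ \text{step }k,\ \text{any sequence of erasers}.$$
These are exactly the arithmetic words in which, modulo $\varepsilon^K$, the first source is $q$, each target equals the next source, and the last target is $1$.

**Lemma 3.** *A regular word of length $L$ sends $x_{\rm f}$ to*
$$x\equiv1+\varepsilon^KPu \pmod{\varepsilon^{2K}},\qquad u\in\mathbb Q[\varepsilon]/(\varepsilon^K).$$
*Every nonzero coefficient of $u$ has modulus at least $Q^{-K-3(m+L)}$. Some regular word gives $u=0$ if and only if $m\in S$.*

*Proof.* Along a regular word $x-c=O(\varepsilon^K)$, so $\Phi(x)-c'\equiv\lambda(x-c)$ modulo $\varepsilon^{2K}$. After step $k$ this gives $u=Q^{-m-|n|}F_{m,n}$. An eraser acts as
$$u\mapsto\frac{2Q}{Q^2+1}(u-z).$$
After $j$ erasers, $Q^{K+m+|n|}(Q^2+1)^ju$ has integer coefficients, which gives the lower bound. Moreover, $\ell(u)$ equals $p(n)-m$ times a positive number. Thus $u=0$ implies $m\in S$.

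Conversely, let $p(n)=m$. After step $k$, the coordinates of $u$ in the lattice basis lie in $Q^{-r}\mathbb Z$ for some $r$. For a coordinate $y$, choose the corresponding coordinate $z'$ of $z$ so that
$$Q^r(y-z')\equiv0\pmod{Q^2+1}.$$
The new coordinate lies in $Q^{-r+1}\mathbb Z$ and has modulus at most $|y|/2+2Q$. After finitely many such erasers, all coordinates are integers of modulus at most $5Q$. Then $u\in\mathcal Z$, and one more eraser gives $0$. ∎

Lemma 3 concerns formal series. At a fixed $t\ne0$, a long word may come very close to the source of the test by accident. The next lemma shows that such a word has by then lost too much negative damping to do harm.

The function $\Gamma$ maps the closed lower half-plane, with $\infty$, onto the disc with diameter $[1/Q,1]$. Hence
$$\mathcal D=\{\operatorname{Re}\gamma\le1/(2Q)\}\subset\Pi$$
lies, in the variable $x$, in a compact subset of the open upper half-plane.

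**Lemma 4.** *There is $t_1\in(0,t_0]$ with the following property. Let $t$ be real with $|t|\le t_1$. Take a word in which the only entry letter, if any, has an index $m\notin S$. Then every state on its orbit from $x_{\rm f}$, or from a point of $\mathcal D$, satisfies $\operatorname{Im}x\ge-b$.*

*Proof.* For $t=0$ this follows from (7), so let $t\neq0$. By Lemma 2, all states after the first satisfy $|x|\le2q$. By (7) at $t=0$ and compactness, every letter maps $\mathcal D$ into the open upper half-plane when $t$ is small.

The tuner preserves $\operatorname{Im}x\ge-b$. An arithmetic letter has a real target and $\operatorname{Im}c\le0$. So (7) and $11/Q\le1/q$ give, along the orbit,
$$\operatorname{Im}\Phi(x)\ge q^{-1}\min(\operatorname{Im}x,0). \tag{8}$$
A first violation can therefore occur only at a test. By (7), the input $x$ of that test satisfies
$$\operatorname{Im}x<-bt^2,\qquad |x-1|^2\le Cb. \tag{9}$$

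Let $x_0,\dots,x_L=x$ be the states along the maximal run of arithmetic letters that precedes this test. By (8) and (9), $\operatorname{Im}x_0<0$ and $q^{-L}>t^2$. In particular
$$(2Q)^{-L}>t^8. \tag{10}$$
Also, either $x_0$ is the initial state $x_{\rm f}$, or it is the output of a test or tuner whose input has modulus at most $2q$. In the latter case $x_0$ is within $1/4$ of $2$ or $3$.

Let $c_j,c_j'$ be the source and target of the $j$th letter of the run, and put $c_0'=x_0$, $c_{L+1}=1$. We have $x_j-c_j'=\mu_j(x_{j-1}-c_j)$, where $\mu_j$ is a difference quotient. Therefore
$$x-1=\sum_{j=0}^L\mu_L\cdots\mu_{j+1}\,\Delta_j,\qquad \Delta_j=c_j'-c_{j+1}. \tag{11}$$
Suppose that in a sum of this form $1/(2Q)\le|\mu_j|\le11/Q$, the $\Delta_j$ are not all zero, and each nonzero $\Delta_j$ has modulus in $[3/4,q]$. Then the last nonzero term dominates, and the sum has modulus at least
$$(2Q)^{-L}\Bigl(\tfrac34-q\sum_{r\ge1}(11/Q)^r\Bigr)\ge\tfrac12(2Q)^{-L}. \tag{12}$$

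*Case 1: $x_0$ is near $2$ or $3$.* Up to $O(\varepsilon)$, the arithmetic sources and targets belong to $\{0,1,q\}$. Replace them by these values in the $\Delta_j$. This changes (11) by at most $C\varepsilon$, and (12) applies. So $|x-1|\ge t^8/2-Ct^{30}$, which contradicts (9) for small $t$.

*Case 2: the run starts from the initial state $x_{\rm f}$.* Regard $x-1$, for this fixed run, as a function of $\varepsilon$. We claim that its first nonzero Taylor coefficient has an index $r<2K$ and modulus at least $t^{12}/C$, where $t$ is the value in (9).

If the run is not regular, let $r<K$ be the least order of the $\Delta_j$. Their coefficients of $\varepsilon^r$ are integers of modulus at most $q$. Applying (12) to these coefficients and the numbers $\mu_j(0)$, and using (10), proves the claim.

If the run is regular, its entry has $\operatorname{Im}(x_{\rm f}-c)=-Q^{-m}b$. Then (7)–(9) give the stronger bound $q^{-L}Q^{-m}>t^2$, and so $Q^{-3(m+L)}>t^{12}$. Since $m\notin S$, the claim follows from Lemma 3.

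The function $x-1$ is analytic and bounded by $2q+1$ on $|\varepsilon|\le t_0^{30}$, whatever the run. Cauchy's estimates give
$$|x-1|\ge\varepsilon^r\bigl(t^{12}/C-C\varepsilon\bigr).$$
For small $t$ this yields $|x-1|^2\ge\varepsilon^{4K-2}t^{24}/C=bt^{-6}/C$, which contradicts (9). ∎

## 5. Agents for the letters

### 5.1. The resonator

Let $\sigma$ be a local frequency variable with $\operatorname{Re}\sigma\ge0$. Put $J=60K$ and
$$Z_0=1,\qquad Z_{j+1}=\frac1{1/\sigma+Z_j},\qquad v(\sigma)=-\jmath QZ_J(\sigma)=\xi-\jmath y,$$
with $\xi,y$ real. For $j\ge1$ we have $Z_j=\sigma+O(\sigma^2)$ and $Z_j(\infty)=1$. Also $\operatorname{Re}Z_{j+1}\ge|Z_{j+1}|^2\operatorname{Re}Z_j$, with equality on the imaginary axis. Hence $v$ is bounded and
$$y\ge\min(1,|\sigma|)^{2J}/C\ \text{ in the CRHP},\qquad y\le C|\sigma|^{2J}\ \text{ on the imaginary axis}. \tag{13}$$

We evaluate all letters at $t=\delta v(\sigma)$, with a small rational $\delta>0$. We add one more map, the *resonator*, which sends the state $x$ to the state with
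$$\gamma=-\jmath a\Bigl(\frac1{x-z}-\frac1{\jmath Q-z}\Bigr),\qquad z=3-\jmath b+v. \tag{14}$$
Here $a\in(0,1/4]$ is a small rational number. The map has the form (5), with
$$A_z=-\jmath a\Bigl(\frac1{\jmath-z}-\frac1{\jmath Q-z}\Bigr),\qquad B_z=\frac1{\Gamma(z)}.$$
Taking real parts in (14) shows that
$$\operatorname{Im}z\le\min(0,\operatorname{Im}x),\quad x\ne z\quad\Longrightarrow\quad\operatorname{Re}\gamma\le\frac1{4Q}. \tag{15}$$

### 5.2. Realization by real transfer functions

By (5), each letter and the resonator prescribe functions $f^{\rm L}=A/\gamma_{\rm f}$ and $f^{\rm R}=B\gamma_{\rm f}$ in $\mathbb Q(\jmath)(\sigma)$. For small $\delta$, these are finite and nonzero in the CRHP, including $\infty$.

All of them satisfy $|f(\infty)|\le1/200$. For the letters this is Lemma 2. For the resonator, $f^{\rm L}=O(a)$, and $|f^{\rm R}(\infty)|\le3/q$ because $v(\infty)=-\jmath Q$. Choose $R\ge1$ so that all prescribed functions satisfy $|f|\le1/100$ for $|\sigma|\ge R$.

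The Łojasiewicz inequality [14, Cor. 2.6.7] implies that a continuous nonnegative semialgebraic function on a closed half-disc, vanishing at most at $0$, is bounded below by a positive multiple of a power of $|s|$. So there is an integer $\bar\nu$, larger than the number of integrators of $M_0$, with
$$\operatorname{dist}\bigl(-1/M_0(s),[0,4]\bigr)\ge\min(1,|s|)^{\bar\nu}/C\quad\text{in the CRHP}. \tag{16}$$
For Theorem 2 we enlarge $\bar\nu$ so that $1-2|T_0(s)|$ has the same lower bound.

**Lemma 5.** *For every $\theta>0$ there are $\omega_0,\eta,\rho>0$ with $\eta R<\rho$, and for each prescribed $f$ a stable strictly proper $T\in\mathbb Q(s)$, such that the following holds. Let $s$ be in the CRHP with $\operatorname{Im}s\ge0$, and put $\sigma=(s-\jmath\omega_0)/\eta$.*

*a) In the inner zone $|\sigma|\le R$: $\ |T(s)-f(\sigma)|\le\theta\min(1,|\sigma|)^{2J}$.*

*b) In the middle zone $\eta R\le|s-\jmath\omega_0|\le\rho$: $\ 0<|T(s)|\le1/8$.*

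*c) In the outer zone $|s-\jmath\omega_0|\ge\rho$: $\ |T(s)/T_0(s)-1|\le\theta\min(1,|s|)^{\bar\nu}$.*

*For the entries, $T$ has bounded degree and is computable from $m$. The same holds if one $f$ is multiplied by $(\sigma/(\sigma+1))^{2J}$.*

The proof is in Appendix B. Through (2), Lemma 5 turns each letter and the resonator into a type. Let $E_m$ be the type of entry $m$, and let $\mathcal C$ consist of all the types that are not entries.

We choose $a$, then $\delta$, then $\theta$ sufficiently small. None of these choices depends on $m$.

### 5.3. Stability of the chains

**Lemma 6.** *No pivot vanishes in the inner zone for a chain over $\mathcal C$, or over $\mathcal C\cup\{E_m\}$ with $m\notin S$.*

*Proof.* Here the constants $C$ do not depend on $a,\delta,\theta$. We show by induction from the free end that each resonator has a nonzero pivot and an output in $\mathcal D$. All states then lie in $\Pi$, and the other pivots are nonzero by Lemma 2.

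Let first $\sigma\ne0$, so that $y>0$. By Lemma 5a) and (13), the actual coefficients of an agent that realizes a letter differ by at most $C(\delta+\theta)y$ from those of the letter at the real parameter $\delta\xi$. The same holds for the free-end state.

By the contraction in Lemma 2ii), the actual and exact orbits stay within $C(\delta+\theta)y$ of each other along a run of such agents of any length. Lemma 4 then shows that the input $x$ of the next resonator satisfies
$$\operatorname{Im}x\ge-b(\delta\xi)-y/4 .$$

Write the actual coefficients of this resonator as $B=B_{\tilde z}$ and $A=A_{\tilde z}+e$. Then $|\tilde z-z|+|e|\le C\theta y$. Hence $\operatorname{Im}\tilde z\le-b(\delta\xi)-3y/4$, and $|x-\tilde z|\ge y/2$. Since $\tilde z$ ranges over a bounded part of the lower half-plane, the pivot satisfies
$$|1-\Gamma(x)/\Gamma(\tilde z)|\ge y/C. \tag{17}$$
By (15) and (17), the output has $\operatorname{Re}\gamma\le1/(4Q)+C\theta\le1/(2Q)$.

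For $\sigma=0$ all maps are exact, $b=0$ and $z=3$. The input $x$ has $\operatorname{Im}x\ge0$, so by (15) it suffices to exclude $x=3$. A real state is either the free end $q$ or the image of a real state under a letter. In the second case it is within $1/8$ of the target of that letter. It can equal $3$ only if the letter is the tuner and the previous state is $3$. Tracing back gives a contradiction. ∎

**Lemma 7.** *If $m\in S$, there is a chain over $\mathcal C\cup\{E_m\}$ whose first pivot vanishes at a point of the inner zone with $\operatorname{Re}\sigma>0$. Its other pivots are finite and nonzero there.*

*Proof.* Fix a regular word with $u=0$. Follow it by the test, then $n$ tuners, and finally the resonator as agent 1. Constants may now depend on this word and on $\delta$, but not on $n$. The claim about the other pivots follows from Lemma 2.

Let $3-\jmath b+w_n(t)$ be the exact state after the $n$ tuners. Then $w_0(t)=-1+O(t)$. For real $t\to0$, the input $x$ of the test satisfies $|x-1|^2=O(\varepsilon^{4K})=o(b)$. By (7) it also satisfies $-\operatorname{Im}x\asymp b$. Applying (7) to the test gives $-\operatorname{Im}w_0\asymp b$.

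With the parameters $\lambda,\beta$ of the tuner, which are real for real $t$,
$$w_n=\frac{\lambda^nw_0}{1+\beta w_0(\lambda+\dots+\lambda^n)} . \tag{18}$$
Put $\lambda_0=\lambda(0)$. Uniformly on $|v|\le4\lambda_0^n$, formula (18) gives
$$w_n(\delta v)=\lambda_0^n\bigl(w_*+o(1)\bigr)$$
for a real $w_*\in[-2,-1/2]$. By Cauchy's estimate, the derivative in $v$ is $o(1)$ on $|v|\le3\lambda_0^n$.

By the intermediate value theorem, there is a real $\xi_n=\lambda_0^n(w_*+o(1))$ with $\operatorname{Re}w_n(\delta\xi_n)=\xi_n$. By (18),
$$h_n:=-\operatorname{Im}w_n(\delta\xi_n)\asymp\lambda_0^n\,b(\delta\xi_n)\asymp|\xi_n|^{120K-29}.$$
In particular $|\xi_n|^{2J}=o(h_n)$.

Near $0$, the function $v=-\jmath Q\sigma+O(\sigma^2)$ is a conformal coordinate. By (13), the disc $|v-(\xi_n-\jmath h_n)|\le h_n/2$ corresponds to points with $\operatorname{Re}\sigma>0$ when $n$ is large.

The first pivot vanishes when the actual input $x_2$ of the resonator equals its actual pole $\tilde z$. On the disc, Lemma 5a) and the contraction give
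$$x_2-\tilde z=w_n(\delta v)-v+O(|v|^{2J})=(\xi_n-\jmath h_n-v)+o(h_n).$$
Rouché's theorem gives a zero in the disc. ∎

*Proof of Theorem 1.* Part i) is checked in Appendix C. All coefficients are real, so it suffices to consider $\operatorname{Im}s\ge0$.

In the outer zone, the system matrix divided by $T_0$ is $M_0^{-1}I+\mathcal L-\Delta$. Here $\mathcal L$ is the symmetric Laplacian of the path pinned at the leader, with spectrum in $(0,4)$. By Lemma 5c), $\|\Delta\|\le2\theta\min(1,|s|)^{\bar\nu}$. For $s\ne0$ the matrix is nonsingular by (16). For $s=0$ it is nonsingular because $\Delta=0$ and $-1/M_0(0)\notin(0,4]$.

In the middle zone the matrix is strictly diagonally dominant. In the inner zone, Lemma 6 applies to $\mathcal C$, and to $\mathcal C\cup\{E_m\}$ when $m\notin S$. A chain over $\{E_m\}$ has no resonator, so Lemma 2 suffices for it. This proves ii) and iii). Part iv) follows from Lemma 7. ∎

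*Proof of Theorem 2.* Multiply $f^{\rm L}$ of the resonator by $(\sigma/(\sigma+1))^{2J}$ before applying Lemma 5. For small $\theta$, the resulting $T^{\rm L}$ has no CRHP zeros except $\pm\jmath\omega_0$.

In the proof of Lemma 6, (13) and (17) now bound the output of a resonator by $|\gamma|\le C(a+\theta)\le1/(2Q)$. At $\sigma=0$ the output is $0$. So the induction goes through, and the stability statements are unchanged.

For $m\notin S$, every output in the inner zone has $|\gamma_i|\le1/(2q)\le|\gamma_{\rm f}|$, that is, $|G_i|\le1$. In the other two zones $|T^{\rm L}|,|T^{\rm R}|\le1/2$, and $|G_i|\le1$ follows from (3) by induction.

For $m\in S$, the proof of Lemma 7 does not involve $T^{\rm L}_1$. This function is nonzero at the zero of the first pivot, so $G_1=X_1/X_{\rm ref}$ has a pole there. ∎

### 5.4. Discussion of the construction

In Theorem 1, each ratio $M^{\rm L}/M_0$ and $M^{\rm R}/M_0$ is biproper, stable and minimum phase. All agents may therefore share the nominal plant and differ only by filters in their two controllers. Outside a band around $\pm\omega_0$, their local transfer functions are close to the nominal one.

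The catalogue is large, the filters have high order, and the construction gives no stability margin uniform in $N$. The theorems do not exclude exact tests for low-order agents or for catalogues promised to have a margin. They also leave open the case $M^{\rm L}=M^{\rm R}$, in which only the soft boundaries of [1] occur.

## 6. Conclusion

Reflections between non-identical SISO agents can evaluate an arbitrary Diophantine equation and turn a solution into an unstable pole. For general rational left and right loops, the difficulty noted in [1] is therefore shared by state-space, multiplier and all other methods. No sound and checkable criterion accepts exactly the catalogues whose chains are all stable. A design that must work for every order and length has to restrict the agents, remove the reflections as in [1], or accept a conservative test.

## Appendix A. Proof of Lemma 2

By continuity it suffices to prove the bounds at $t=0$ with some slack. There $c\in\{0,1,3,q\}$ and $c'\in\{0,1,2,3\}$. These data do not involve $\mathcal Z$, so $q$ can be fixed before $\mathcal Z$ is chosen.

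As $q\to\infty$, we have $Q\lambda\to\kappa(1+c'^2)\in[1,10]$ and $|\beta|\le2+o(1)$. On $|x|\le2q$ we have $\lambda(x-c)=O(1/q)$. The difference quotient of (6) between $x$ and $\tilde x$ is
$$\frac{\lambda}{(1+\lambda\beta(x-c))(1+\lambda\beta(\tilde x-c))}.$$
This proves i).

In the variable $\gamma$, the letter sends $\gamma_0=\Gamma(c)$ to $\gamma_1=\Gamma(c')$ with slope $\tilde\lambda=\lambda(c-\jmath Q)^2/(c'-\jmath Q)^2$. Hence
$$A=\frac{\gamma_1^2}{\gamma_1+\tilde\lambda\gamma_0},\qquad B=\frac{\tilde\lambda}{\gamma_1+\tilde\lambda\gamma_0}.$$
Since $\gamma_0\to0$ and $Q\gamma_1\to1+\jmath c'$, we get $QA\to1+\jmath c'$ and $B\to\kappa(1-\jmath c')$.

In particular, the limit of $\operatorname{Re}(1/B)$ is at least $1/10$. So $|1-B\gamma|\ge(1+|\gamma|)/C_0$ on $\Pi$, with an absolute constant $C_0$, and this persists for nearby $B$. The map and its derivative in $\gamma$ are thus $O(1/Q)$ on $\Pi$, and its derivatives in $A$ and $B$ are bounded. Together with $x=\jmath(1-Q\gamma)/(1-\gamma)$, this proves ii).

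Part iii) follows from $|\Gamma(q)|=1/q$. ∎

## Appendix B. Proof of Lemma 5

Choose a rational $\omega_0\ge1$ so large that $r=T_0(\jmath\omega_0)/f(\infty)$ satisfies $0<|r|\le1/2$ for every $f$. The principal cube root of $r$ lies in the disc $|1-\zeta|<1$. So $r=r_1r_2r_3$ with $r_l\in\mathbb Q(\jmath)$ in this disc. For the entries, compactness allows us to take $r_1=r_2$ from a fixed finite list, with $r_3$ in a fixed smaller disc. Put
$$\psi(\sigma)=\prod_{l=1}^3\Bigl(1-(1-r_l)\Bigl(\frac{\sigma}{\sigma+R'}\Bigr)^{2J}\Bigr).$$
In the CRHP, $\psi$ is bounded away from zero and $|\psi|\le8$. Also $\psi(\infty)=r$. Take a rational $R'$ so large that
$$|f\psi-f|\le\tfrac12\theta\min(1,|\sigma|)^{2J}\qquad\text{for }|\sigma|\le R.$$
Choose $\rho\le1$ so that $1/2\le|T_0(s)/T_0(\jmath\omega_0)|\le3/2$ for $|s-\jmath\omega_0|\le\rho$.

By Hermite interpolation, there is $\chi\in\mathbb Q(\jmath)(s)$, whose denominator is a high power of $s+1$, such that $\chi/T_0$ is proper and
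$$\chi=1+O\bigl((s-\jmath\omega_0)^{2J}\bigr),\qquad\chi=O\bigl((s+\jmath\omega_0)^{2J}\bigr),\qquad\chi=O(s^{\bar\nu})$$
at the three respective points.

Put $H=f\psi/T_0(\jmath\omega_0)$ and $\varphi=1-(\sigma/(\sigma+1))^{2J}$. For a small rational $\eta$, define
$$V(s)=\chi(s)\Bigl[H(\sigma)-1+\varphi(\sigma)H(\sigma)\Bigl(\frac{T_0(\jmath\omega_0)}{T_0(s)}-1\Bigr)\Bigr],$$
$$T(s)=T_0(s)\Bigl(1+V(s)+\overline{V(\bar s)}\Bigr).$$
Then $T\in\mathbb Q(s)$ is stable and strictly proper. The function $T-f\psi$ vanishes to order $2J$ at $\sigma=0$.

Since $H(\infty)=1$ and $\varphi(\infty)=0$, in the CRHP we have
$$|H-1|+|\varphi|\le C\min\bigl(1,\eta/|s-\jmath\omega_0|\bigr),$$
with $C$ independent of $\eta$. Hence $V=O(\eta\min(1,|s|)^{\bar\nu})$ for $|s-\jmath\omega_0|\ge\rho$. This region includes the lower quadrant, so the bound also controls the conjugate term. This proves c).

For $|s-\jmath\omega_0|\le\rho$, both $\chi-1$ and $T_0(\jmath\omega_0)/T_0-1$ are $O(|s-\jmath\omega_0|)$. Therefore
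$$T(s)=\frac{T_0(s)}{T_0(\jmath\omega_0)}\,f(\sigma)\psi(\sigma)+O(\eta).$$
In the middle zone the main term is bounded away from zero and has modulus at most $0.12$. This proves b).

The same formula holds on a fixed full disc around $\sigma=0$. As $\eta\to0$, it shows that $T-f\psi\to0$ uniformly on that disc and on the inner zone. Schwarz's lemma and the zero of order $2J$ give a).

All estimates are uniform in $m$. The formula for $T$ gives bounded degree and computability. Nonvanishing of $f$ was used only for $|\sigma|\ge R$, which covers the last statement of the lemma. ∎

## Appendix C. Proof of Theorem 1 i)

By Lemma 5, the functions $T^{\rm L},T^{\rm R}$ have no CRHP zeros when $\theta$ is small. By (2), it remains to examine the origin and to show that, for $s\ne0$ and $\zeta\in[0,4]$,
$$1-T^{\rm R}+(\zeta-1)T^{\rm L}\ne0,\qquad 1-T^{\rm L}+(\zeta-1)T^{\rm R}\ne0. \tag{19}$$
Indeed, $\zeta=0$ excludes poles of the loops, and $\zeta>0$ excludes the value $-1/\zeta$.

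In the outer zone, both expressions divided by $T_0$ equal $1/M_0+\zeta$ up to an error of at most $4\theta\min(1,|s|)^{\bar\nu}$. So (19) follows from (16). Near the origin $1/M^{\rm L,R}=1/M_0+O(s^{\bar\nu})$. The number of integrators is therefore unchanged, and if there is none, the value at $0$ is unchanged.

If $|T^{\rm L}|,|T^{\rm R}|\le1/8$, then (19) is clear. This covers the middle zone, and the inner zone for all types except the resonator.

For the resonator with $\delta=0$, we have $f^{\rm R}=\Gamma(q)/\Gamma(3+v)$. The point $\Gamma(3+v)$ lies in the disc with diameter $[1/Q,1]$. The point $\Gamma(q)$ lies on the boundary of this disc and has modulus $1/q$, so it is a point of tangency from the origin. Thus $f^{\rm R}$ can be real only if $3+v=q$, which (13) excludes.

By compactness, $f^{\rm R}$ stays in a fixed compact set off the real axis for all small $\delta$. Hence $|1+(\zeta-1)f^{\rm R}|$ is bounded below for $\zeta\in[0,4]$. Since $f^{\rm L}=O(a)$, (19) holds for small $a$ and $\theta$. The verification of (19) applies equally to the modified resonator of Theorem 2. ∎

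## References

[1] D. Martinec, I. Herman, M. Šebek, A travelling wave approach to a multi-agent system with a path-graph topology, arXiv:1410.0474.

[2] I. Lestas, G. Vinnicombe, Scalability in heterogeneous vehicle platoons, Proc. American Control Conference, 2007.

[3] U. Jönsson, C.-Y. Kao, A scalable robust stability criterion for systems with heterogeneous LTI components, IEEE Trans. Automat. Control 55 (2010).

[4] R. Pates, G. Vinnicombe, Scalable design of heterogeneous networks, IEEE Trans. Automat. Control 62 (2017).

[5] H. Hao, P. Barooah, Control of large 1D networks of double integrator agents: role of heterogeneity and asymmetry on stability margin, arXiv:1011.0791.

[6] R. Lyons, J. J. P. Veerman, Linear nearest neighbor flocks with all distinct agents, arXiv:2102.09020.

[7] V. D. Blondel, J. N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, Systems Control Lett. 41 (2000).

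[8] J. Bausch, T. S. Cubitt, A. Lucia, D. Pérez-García, Undecidability of the spectral gap in one dimension, Phys. Rev. X 10 (2020).

[9] T. Quartz, I. O. Shevchenko, H. De Sterck, J. Liu, Mortality is undecidable for 2×2 integer matrices, arXiv:2611.06562.

[10] K. Yamamoto, M. C. Smith, Bounded disturbance amplification for mass chains with passive interconnection, IEEE Trans. Automat. Control 61 (2016).

[11] P. Bell, V. Halava, T. Harju, J. Karhumäki, I. Potapov, Matrix equations and Hilbert's tenth problem, Internat. J. Algebra Comput. 18 (2008).

[12] Yu. V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, 1993.

[13] H. Putnam, An unsolvable problem in number theory, J. Symbolic Logic 25 (1960).

[14] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
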